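\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator*{\EE}{\mathbb{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\KLr}{\overline{\KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\Risk}{\mathrm{R}_{\Dc}}
\newcommand{\Riskhat}{\hat{\mathrm{R}}_{\Sc}}
\newcommand{\gap}{\Delta_{\Sc}}

\title{Interpolated Generalisation Bounds via a Uniform Mixture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the PAC-Bayes bound of Viallard,
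Haddouche, {\c S}im{\c s}ekli and Guedj which interpolates between the KL
divergence and the Wasserstein distance. The assumptions and constants are
theirs, and every sample size is covered. The proof averages Hoeffding's lemma
over the unit interval. It needs no $(f,\Gamma)$-divergence, Pinsker
inequality, reduction to Bernoulli variables or Stirling formula. We also
shorten the proofs of the companion bounds for the reverse KL, Hellinger and
total variation divergences.
\end{abstract}

\section{Introduction}

A generalisation bound tells us how far the performance of a predictor on its
training data can be trusted. Consider a \emph{learning problem}
$(\Hc,\Zc,\ell)$, where $(\Hc,d_\Hc)$ is a metric space of hypotheses, $\Zc$ is
a data space and $\ell:\Hc\times\Zc\to[0,1]$ is a loss. We observe a sample
$\Sc=(z_1,\dots,z_m)\sim\Dc^m$ with $m\ge1$. The \emph{population risk},
\emph{empirical risk} and \emph{generalisation gap} of $h\in\Hc$ are
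\[
\Risk(h):=\EE_{z\sim\Dc}\ell(h,z),\qquad
\Riskhat(h):=\frac1m\sum_{i=1}^m\ell(h,z_i),\qquad
\gap(h):=|\Risk(h)-\Riskhat(h)|.
\]

PAC-Bayes theory controls the average of $\gap$ under a data-dependent
posterior $\rho$ through a discrepancy between $\rho$ and a prior $\pi$. The
traditional discrepancy is the \emph{Kullback-Leibler (KL) divergence}
\citep{mcallester1999,maurer2004}. It enters the bound divided by $m$, but is
infinite for a Dirac posterior and an atomless prior. The \emph{Wasserstein
distance} and other \emph{integral probability metrics (IPMs)} accommodate such
posteriors \citep{amit2022}, as do general transport costs \citep{beck2026}.

\citet[Theorem 4.1]{viallard2024} combined the two approaches: their bound pays
a Wasserstein distance from $\rho$ to any intermediate distribution $\eta$, and
a KL divergence from $\eta$ to $\pi$. This is the main theorem of their paper,
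on which both their learning algorithm and their study of heavy-tailed dynamics
rest. Its proof has two layers. The first is a change of measure based on the
$(f,\Gamma)$-divergences of \citet{birrell2022}. The second, which carries the
quantitative difficulty, is the moment bound
\begin{equation}\label{eq:moment}
\EE_{\Sc\sim\Dc^m}e^{2m\gap(h)^2}\le2\sqrt m\qquad(h\in\Hc),
\end{equation}
deduced there from Pinsker's inequality and the main theorem of
\citet{maurer2004}.

\textbf{Contributions.} We simplify both layers. Our main point is a proof of
\eqref{eq:moment} in two short steps, which takes the place of Maurer's analysis
of binomial sums. We then carry out the change of measure directly, with
Jensen's inequality and a coupling. No result from PAC-Bayes theory or optimal
transport is imported, and Hoeffding's lemma is proved as well. As a complement,
we reduce the three bounds of \citet[Theorem 4.2]{viallard2024} to a single
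concentration estimate.

\textbf{Outline.} Section~\ref{sec:background} fixes the notation. The moment
bound is presented in Section~\ref{sec:step} and the generalisation bounds in
Section~\ref{sec:bounds}. Appendices~\ref{app:hoeffding} and~\ref{app:proofs}
contain the complete proofs.

\section{Notation and Background}\label{sec:background}

\textbf{PAC-Bayes framework.} We write $\Pc(\Hc)$ for the Borel probability
measures on $\Hc$ and take $\ell$ to be jointly measurable. A prior
$\pi\in\Pc(\Hc)$ is \emph{data-free} if it does not depend on $\Sc$. When
$\eta$ has a density $r=d\eta/d\pi$, we set
\begin{align*}
\KL(\eta\|\pi)&:=\EE_\eta\ln r, &
\KLr(\eta\|\pi)&:=-\EE_\pi\ln r,\\
H^2(\eta\|\pi)&:=\EE_\pi(\sqrt r-1)^2, &
\TV(\eta\|\pi)&:=\tfrac12\EE_\pi|r-1|.
\end{align*}
Following \citet{viallard2024}, all four are $+\infty$ when there is no density.

\textbf{Wasserstein distance and IPMs.} The distance $\W_1(\rho,\eta)$ is the
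infimum of $\EE d_\Hc(h,g)$ over couplings of $h\sim\rho$ and $g\sim\eta$. If
$\varphi$ is bounded and $L$-Lipschitz, averaging
$\varphi(h)\le\varphi(g)+Ld_\Hc(h,g)$ over a coupling and taking the infimum
gives
\begin{equation}\label{eq:transport}
\EE_\rho\varphi\le\EE_\eta\varphi+L\,\W_1(\rho,\eta).
\end{equation}
For a class $\Gamma$ of bounded measurable functions, the associated IPM is
$\W^\Gamma(\rho,\eta):=\sup_{\varphi\in\Gamma}\{\EE_\rho\varphi-\EE_\eta\varphi\}$.
One may instead define $\W_1$ as the IPM of the bounded $1$-Lipschitz functions,
which avoids measurability questions on non-separable spaces. Then
\eqref{eq:transport} holds by definition. We use nothing else about $\W_1$, so
no duality theorem is needed.

\textbf{Hoeffding's lemma.} If $X$ is the average of $m$ independent
$[0,1]$-valued random variables and $p=\EE X$, then \citep{hoeffding1963}
\begin{equation}\label{eq:hoeffding}
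\EE e^{\lambda(X-p)}\le e^{\lambda^2/(8m)}\qquad\text{for all }\lambda\in\mathbb R.
\end{equation}
The usual short proof is recalled in Appendix~\ref{app:hoeffding}.

\section{An Elementary Step Towards Interpolation}\label{sec:step}

Applied to $X=\Riskhat(h)$, the following lemma gives \eqref{eq:moment}.

\begin{lemma}\label{lem:moment}
Let $X$ be the average of $m\ge1$ independent $[0,1]$-valued random variables,
and let $p=\EE X$. Then
\[
\EE e^{2m(X-p)^2}\le e^{2/3}\sqrt m<2\sqrt m.
\]
\end{lemma}

\textbf{Analysis of Lemma~\ref{lem:moment}.} Multiplying $e^{2m(X-p)^2}$ by
$e^{-2m(X-q)^2}$ cancels the term $X^2$ in the exponent, and
\eqref{eq:hoeffding} says precisely that the product has mean at most $1$. We
average over $q\in[0,1]$. Wherever $X$ falls, a fraction $1/\sqrt m$ of the
values of $q$ lies within distance $1/\sqrt m$ of it, so the extra factor
averages to at least a constant times $1/\sqrt m$. Jensen's inequality supplies
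the constant $e^{-2/3}$. See Appendix~\ref{app:moment}.

\textbf{On the origin of the argument.} Averaging an exponential inequality
over its parameter is the classical method of mixtures \citep{robbins1970}. To
bound the mixture from below we shrink the parameter set towards the best
parameter, as \citet{blum1999} do for universal portfolios. The closest argument
we know uses a Gaussian mixture on the whole line
\citep[Theorem 2.6]{wainwright2019}, and was applied to PAC-Bayes by
\citet{hellstrom2020}. It gives $\EE e^{2(m-s)(X-p)^2}\le\sqrt{m/s}$ for
$0<s\le m$, which degenerates at the required exponent $s=0$. Restoring that
exponent through $|X-p|\le1$ yields $e^{2s}\sqrt{m/s}$, which is at best
$2\sqrt{em}$ and so misses \eqref{eq:moment}. Our observation is that the
uniform mixture over the range of $X$ reaches both the exponent and the
constant. We are not aware of an earlier proof of \eqref{eq:moment} along these
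lines.

\section{Generalisation Bounds with Two Complexity Measures}\label{sec:bounds}

Section~\ref{sec:kl} treats the main theorem. Section~\ref{sec:other}, which is
independent of it, deals with the other divergences.

\subsection{The Central Case: Interpolating KL Divergence and Wasserstein}
\label{sec:kl}

\begin{theorem}[{\citealp[Theorem 4.1]{viallard2024}}]\label{thm:main}
Let $\ell$ take values in $[0,1]$, let $\pi$ be a data-free prior and let
$\delta\in(0,1)$. Suppose that, for each $\delta'\in(0,1)$, the function
$\gap^2$ is $L(m,\delta')$-Lipschitz on $\Hc$ with probability at least
$1-\delta'$. Then, with probability at least $1-\delta$ over $\Sc\sim\Dc^m$,
all $\rho,\eta\in\Pc(\Hc)$ simultaneously satisfy
\[
\EE_{h\sim\rho}\gap(h)\le
\sqrt{L(m,\delta/2)\,\W_1(\rho,\eta)
+\frac{\KL(\eta\|\pi)+\ln\frac{4\sqrt m}{\delta}}{2m}}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:main}, starts from Lemma~\ref{lem:moment} under
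$\pi$, passes to $\eta$ by Jensen's inequality, and passes to $\rho$ by
\eqref{eq:transport}.

\textbf{Comparison with literature.} The original proof goes through a generic
$(f,\Gamma)$ bound, the infimal convolution inequality of \citet{birrell2022}
and a computation of Legendre transforms. Our two passages are what remains of
this machinery when it is applied to one function, and we claim no novelty for
them. Removing the machinery alone would still leave \eqref{eq:moment} to be
proved. Besides the Gaussian mixture above, the routes known to us are the
following.
\begin{itemize}
\item \citet{viallard2024} use Pinsker's inequality to replace $2(X-p)^2$ by the
binary relative entropy $\kl(X\|p)$, then quote \citet{maurer2004}. Maurer
reduces to Bernoulli variables by convexity, expands the expectation as a
binomial sum, applies two-sided Stirling estimates, and compares the resulting
sum with a Beta integral. This gives $2\sqrt m$ for $m\ge8$. Smaller $m$ are
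checked numerically \citep{germain2015}.
\item The coin-betting approach of \citet{jang2023} gives, for every $m$, a
constant which is a ratio of Gamma functions and is at most $2\sqrt m$. To reach
Theorem~\ref{thm:main} this way, one needs Pinsker's inequality, a comparison of
$\kl$ with the optimal log-wealth, a sharp regret bound for a betting algorithm,
and an estimate of that ratio.
\item Integrating Hoeffding's tail bound is quick, but gives $1+4m$ in place of
$2\sqrt m$. The transport bounds of \citet{amit2022} and \citet{beck2026}
likewise have $m$ rather than $\sqrt m$ inside the logarithm.
\end{itemize}
For Bernoulli variables, Hoeffding's lemma is the Legendre dual of Pinsker's
inequality. Our one probabilistic ingredient thus corresponds to the opening
step of the two routes that reach $2\sqrt m$, and a one-line integral estimate
replaces all of their remaining steps. Those routes also control the larger
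quantity $\kl(X\|p)$. Ours does not, and Theorem~\ref{thm:main} does not require
it.

\textbf{On the strength of the statement.} The same proof gives slightly more.
Keeping the constant $e^{2/3}$ of Lemma~\ref{lem:moment} turns $4\sqrt m$ into
$2e^{2/3}\sqrt m$. The $z_i$ may also be independent with different laws,
provided that $\Risk(h)$ is read as $\EE_\Sc\Riskhat(h)$.

\subsection{Interpolating Other Divergences}\label{sec:other}

\begin{theorem}\label{thm:other}
Let $\ell$ take values in $[0,1]$, let $\pi$ be a data-free prior and let
$\delta\in(0,1)$. Suppose that $\gap\in\Gamma$ for every $\Sc$, and put
$\varepsilon:=\sqrt{1/(4m)}+\sqrt{\ln(1/\delta)/(2m)}$. Then, with probability
at least $1-\delta$, all $\rho,\eta\in\Pc(\Hc)$ satisfy
\[
\EE_{\rho}\gap\le\W^\Gamma(\rho,\eta)+\min\Big\{
\TV(\eta\|\pi)+\varepsilon,\;\;
2H^2(\eta\|\pi)+2\varepsilon,\;\;
2\KLr(\eta\|\pi)+(2\ln2)\,\varepsilon\Big\}.
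\]
\end{theorem}

\textbf{Analysis of the bounds.} The first bound is the total variation bound of
\citet[Theorem 4.2]{viallard2024}. Their other two have $2\W^\Gamma$ in place of
$\W^\Gamma$ and the remainder $\sqrt{1/m}+c_m\sqrt{2m\ln(1/\delta)}$, where
$c_m=\frac{2}{m+1}$ for Hellinger and $c_m=\ln(1+\frac1m)$ for the reverse KL.
We have $2\varepsilon=\sqrt{1/m}+\frac1m\sqrt{2m\ln(1/\delta)}$, while
$\frac1m\le\frac2{m+1}$ and $\frac{\ln 2}{m}\le\ln(1+\frac1m)$. So
Theorem~\ref{thm:other} implies both whenever $\W^\Gamma\ge0$, which is automatic
if $0\in\Gamma$ or $\Gamma=-\Gamma$. The ingredients are those of the original
proof: Fenchel-Young inequalities, McDiarmid's inequality and a variance bound.
The saving comes from linearising in $\gap$ \emph{before} applying
concentration, which removes the three separate bounded-difference computations.

\section{Conclusion}

The KL-Wasserstein bound follows, with its constants intact, from Hoeffding's
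lemma and the inequalities of Jensen and Markov. The factor $\sqrt m$ in its
logarithm has a plain meaning: it counts the windows of width $1/\sqrt m$ in the
range of the empirical risk.

\newpage
\appendix

\noindent
Together with \eqref{eq:transport}, Appendices~\ref{app:hoeffding},
\ref{app:moment} and~\ref{app:main} form the entire proof of
Theorem~\ref{thm:main}. Appendix~\ref{app:other} concerns only
Theorem~\ref{thm:other}.

\section{Supplementary Background on Hoeffding's Lemma}\label{app:hoeffding}

For a random variable $Y\in[0,1]$, let $\psi(s):=\ln\EE e^{s(Y-\EE Y)}$. Then
$\psi(0)=\psi'(0)=0$, and $\psi''(s)$ is the variance of $Y$ under the law
reweighted by $e^{sY}/\EE e^{sY}$. This variance is at most $\frac14$ because
$|Y-\frac12|\le\frac12$. Hence $\psi(s)\le s^2/8$. Taking $s=\lambda/m$ and
multiplying over the $m$ independent variables gives \eqref{eq:hoeffding}.

\section{Postponed Proofs}\label{app:proofs}

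\subsection{Proof of Lemma~\ref{lem:moment}}\label{app:moment}

\begin{proof}
\textbf{Step 1: cancelling the square.} For every $q$,
\[
(X-p)^2-(X-q)^2=2(q-p)(X-p)-(q-p)^2.
\]
So \eqref{eq:hoeffding} with $\lambda=4m(q-p)$ reads
$\EE e^{2m(X-p)^2-2m(X-q)^2}\le1$. Integrating over $q\in[0,1]$, we obtain
\begin{equation}\label{eq:mixture}
\EE\left[e^{2m(X-p)^2}\int_0^1e^{-2m(X-q)^2}\,dq\right]\le1.
\end{equation}

\textbf{Step 2: bounding the integral.} Fix $x\in[0,1]$ and substitute
$q=x+(u-x)/\sqrt m$. For $u\in[0,1]$, this point lies between $x$ and $u$, hence
in $[0,1]$. Therefore
\[
\int_0^1e^{-2m(x-q)^2}\,dq
\;\ge\;\frac1{\sqrt m}\int_0^1e^{-2(u-x)^2}\,du
\;\ge\;\frac{e^{-2/3}}{\sqrt m},
\]
where the last step is Jensen's inequality together with
$\int_0^1(u-x)^2\,du=\frac13-x(1-x)\le\frac13$. Using this in
\eqref{eq:mixture} with $x=X$ gives $\EE e^{2m(X-p)^2}\le e^{2/3}\sqrt m$.
Finally, $e^{2/3}<2$ because $e^2<8$.
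\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
\textbf{Step 1: choosing the event.} Let $M_\Sc:=\EE_{h\sim\pi}e^{2m\gap(h)^2}$.
As $\pi$ is data-free, Tonelli's theorem and Lemma~\ref{lem:moment} give
$\EE_\Sc M_\Sc\le2\sqrt m$. By Markov's inequality and a union bound, with
probability at least $1-\delta$,
\[
M_\Sc\le\frac{4\sqrt m}{\delta}
\qquad\text{and}\qquad
\gap^2\ \text{ is }L(m,\delta/2)\text{-Lipschitz}.
\]
This event involves neither $\rho$ nor $\eta$. Fix a sample in it.

\textbf{Step 2: moving from $\pi$ to $\eta$.} We may assume
$\KL(\eta\|\pi)<\infty$. The density $r=d\eta/d\pi$ is positive $\eta$-almost
surely, and Jensen's inequality gives the usual change of measure
\citep{donsker1976}:
\[
2m\EE_\eta\gap^2-\KL(\eta\|\pi)
=\EE_\eta\ln\frac{e^{2m\gap^2}}{r}
\le\ln\EE_\eta\frac{e^{2m\gap^2}}{r}
\le\ln M_\Sc\le\ln\frac{4\sqrt m}{\delta}.
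\]

\textbf{Step 3: moving from $\eta$ to $\rho$.} By Jensen's inequality,
\eqref{eq:transport} with $\varphi=\gap^2$, and Step~2,
\[
\Big(\EE_\rho\gap\Big)^2\le\EE_\rho\gap^2
\le L(m,\delta/2)\,\W_1(\rho,\eta)
+\frac{\KL(\eta\|\pi)+\ln\frac{4\sqrt m}{\delta}}{2m}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:other}}\label{app:other}

We use the inequality of \citet{mcdiarmid1989} in the following form. If a
function $F$ of $m$ independent variables changes by at most $1/m$ when any one
of them is replaced, then $F\le\EE F+\sqrt{\ln(1/\delta)/(2m)}$ with probability
at least $1-\delta$.

\begin{proof}
\textbf{Step 1: choosing the event.} The function $F(\Sc):=\EE_\pi\gap$ meets
this condition. For each $h$, the variance of $\Riskhat(h)$ is at most $1/(4m)$,
so $\EE_\Sc F\le\sqrt{1/(4m)}$ by Tonelli's theorem and the Cauchy-Schwarz
inequality. Hence $\EE_\pi\gap\le\varepsilon$ with probability at least
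$1-\delta$.

\textbf{Step 2: three scalar inequalities.} For $r\ge0$ and $x\in[0,1]$,
\[
rx\le x+(r-1)_+,\qquad
rx\le2x+2(\sqrt r-1)^2,\qquad
rx\le(2\ln2)\,x+2(r-1-\ln r).
\]
The first is immediate, and the second follows from $r\le2+2(\sqrt r-1)^2$. The
third is trivial for $r=0$. For $r>0$, the inequality $\ln y\le y-1$ at
$y=r(1-x/2)$ gives $rx\le-2\ln(1-x/2)+2(r-1-\ln r)$, and
$-\ln(1-x/2)\le x\ln2$ on $[0,1]$ by convexity.

\textbf{Step 3: integrating.} We may assume that $r=d\eta/d\pi$ exists. Since
$\EE_\pi r=1$, we have $\EE_\pi(r-1)_+=\TV(\eta\|\pi)$ and
$\EE_\pi(r-1-\ln r)=\KLr(\eta\|\pi)$. Apply Step~2 to $r(h)$ and $x=\gap(h)$,
and integrate against $\pi$. On the event of Step~1, this bounds $\EE_\eta\gap$
by each of the three terms in the minimum. Finally, $\gap\in\Gamma$ gives
$\EE_\rho\gap\le\W^\Gamma(\rho,\eta)+\EE_\eta\gap$.
\end{proof}

\end{document}
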